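# Limits on Descent for Multilevel Optimization with Local Update Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multilevel optimization method MG/Opt accepts a coarse correction only if a merit function does not increase. For equality constraints, Nash proved a descent theorem under a compatibility hypothesis on the coarse and fine constraints, and gave an example of ascent for the $\ell_1$ merit function. I ask whether better local update operators can make descent unconditional. The test problem is boundary control of the discrete Laplace equation on a grid of even side $n$ in dimension $d=2$ or $3$.

The main result is a dimension bound. If at most $D\le m/2$ columns of an update operator are nonzero on each box of side $m\le n$, then its range contains only $O(D(n/m)^{d-2}\log(2n/m))$ independent feasible directions. A standard coarse model has order $(n/m)^{d-1}$ of them. The bound is sharp for $d=2$, and sharp up to the logarithm for $d=3$.

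Now take a hierarchy of strictly convex quadratic models with bounded update stencils, boundedly many variables per node, the usual number of controls, and a nondegeneracy property. If it is deep enough and $n$ is large, then on some level the exact coarse correction is an ascent direction at points arbitrarily close to the solution. This holds for every exact norm penalty, and for the augmented Lagrangian with every large penalty parameter. For $d=2$, the number of variables per node needed to restore $\ell_1$ descent has the order of nested dissection. I also prove a nearly tight iteration lower bound in the plane for two-level methods that use such an update operator, an exact penalty, and reduced-gradient smoothing.

## 1 Introduction

I study how far the descent theory for the constrained MG/Opt algorithm can be improved. MG/Opt was introduced in [9] and extended to constrained problems in [10]; see also [11]. It solves a shifted coarse model, transfers the resulting step to the fine level with an update operator $P=I_H^h$, and performs a line search on a merit function.

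Three statements in [10] motivate this work. First, the correction is a descent direction for an augmented Lagrangian if, among other things, a term measuring the mismatch between coarse and fine constraints is small [10, Theorem 6(b)]. Second, for linear constraints the relation $A_hP=J_H^hA_H$ removes this term and ensures that feasible directions are updated to feasible directions. Third, a numerical example shows ascent for the $\ell_1$ merit function [10, Section 3.1].

That example has a distributed control. Feasibility can be preserved there by a local operator, which interpolates the state and computes the control from the constraint. One might hope that a similar design is always available. I show that it is not.

Let $G=\{1,\dots,n\}^d$, where $d\in\{2,3\}$ and $n\ge4$ is even. A node is *interior* if its $2d$ neighbors lie in $G$. Consider

$$
\begin{array}{ll}\displaystyle\min_{x\in\mathbb R^G} & f(x)\\ \text{subject to} & Ax=0,\end{array}
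\qquad (Ax)(p)=2d\,x(p)-\sum_{p'\sim p}x(p')\quad(p\text{ interior}), \tag{1}
$$

where $f$ is a strictly convex quadratic. The boundary values of $x$ are the controls, and the feasible directions are the discrete harmonic functions. I prove that, beyond a bounded coarsening ratio, the range of a local update operator contains very few of them. The entries of the operator are arbitrary. They may vary from node to node and depend on the problem.

Update operators that preserve the null space of a constraint are central to parameter-robust multigrid, and local ones exist for divergence constraints [4, 12]. For the Laplacian, exact elimination leads to growing stencils in total reduction [13] and to growing separators in nested dissection [5]. These are facts about particular constructions. I know of no earlier lower bound that covers all local update operators.

The dimension bound is a form of unique continuation. In the continuum it would follow from analyticity, but a nonzero discrete harmonic function can vanish on a half-plane. The known lattice substitutes [1, 2, 6, 8] estimate the size or support of a single function, whereas the question here concerns the local ranks of a space of functions. I take the polynomial structure along diagonals, and the expansion of tilted rectangles, from Buhovsky, Logunov, Malinnikova, and Sodin [2]. The reduction of three dimensions to triangular lattices is used by Li and Zhang [8]. I combine these ideas with a finite-difference version of the classical Plücker count for the zeros of a Wronskian (see, e.g., [3]).

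The argument has four stages. Section 2 shows that unconditional descent forces $P$ to preserve feasible directions. Section 3 proves the dimension bound. Section 4 applies it to hierarchies, and Section 5 to iteration counts. A summary lists what remains open.

## 2 Descent and Feasible Directions

Consider a fine level $h$ and a coarse level $H$. Let $\Pi$ be the orthogonal projector onto $\ker A_h$. I use the following assumptions.

- **Assumption A1**: The objectives $f_h,f_H$ are quadratic with positive definite Hessians $Q_h,Q_H$. The constraints $a_h=0$ and $a_H=0$ are affine, with Jacobians $A_h,A_H$ of full row rank.
- **Assumption A2**: The downdate operator satisfies $P^T=C_II_h^H$ with $C_I>0$. Least-squares multipliers $\mu(x)$ are used, and the coarse model is solved exactly.
- **Assumption A3**: $\Pi P$ is injective on $\ker A_H$.

Assumption A3 only excludes nonzero coarse feasible directions whose updates are orthogonal to every fine feasible direction. The downdate operator $J_h^H$ for the constraints is arbitrary. An iteration of MG/Opt has three steps.

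- *Pre-smoothing:* Take some steps of a fine-level method, ending at $\bar x$.
- *Recursion:*
  - Downdate $\bar x$ and $\mu(\bar x)$. Shift $f_H$ by a linear term and $a_H$ by a constant so that, at the downdated point, the Lagrangian has gradient $I_h^H\Pi\nabla f_h(\bar x)$ and the constraints have value $J_h^Ha_h(\bar x)$.
  - Let $e_H$ be the step to the solution of the shifted model, and put $e_h=Pe_H$.
  - Move along $e_h$ without increasing the merit function.
- *Post-smoothing:* Take further fine-level steps.

The multiplier term in the shifted model is constant on its feasible set, so

$$
e_H=\arg\min_e\Big\{\tfrac12e^TQ_He+C_I^{-1}(Pe)^T\Pi\nabla f_h(\bar x)\;:\;A_He=-J_h^Ha_h(\bar x)\Big\}. \tag{2}
$$

Let $x_*$ be the fine solution, with $\nabla f_h(x_*)=-A_h^T\lambda_*$. The merit functions are

$$
M^{\rm ex}(x)=f_h(x)+\rho\|a_h(x)\|,\qquad
M^{\rm al}(x)=f_h(x)+a_h(x)^T\mu(x)+\tfrac\rho2\|a_h(x)\|_2^2 .
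$$

The norm in $M^{\rm ex}$ is arbitrary. I call $M^{\rm ex}$ *exact* if $\rho>\|\lambda_*\|_*$, where $\|\cdot\|_*$ is the dual norm. An *ascent direction* is one with positive directional derivative.

**Theorem 1** *Suppose that A1–A3 hold and $P(\ker A_H)\not\subset\ker A_h$. Then there are vectors $z\in\ker A_h$ and $\delta$, and a number $\rho_0$, such that*

*(a) for every exact $M^{\rm ex}$, the correction at the feasible point $x_*+tz$ is an ascent direction for all sufficiently small $t>0$;*

*(b) for every $\rho\ge\rho_0$ and $t\ne0$, the correction at $x_*+t\delta$ is an ascent direction for $M^{\rm al}$.*

**Proof.** By (2), $e_h=E(\bar x-x_*)$ for a matrix $E$. Let the columns of $Z_H$ be a basis of $\ker A_H$. For $z\in\ker A_h$,

$$Ez=-C_I^{-1}PZ_H(Z_H^TQ_HZ_H)^{-1}(\Pi PZ_H)^T\,\Pi Q_hz .$$

The operator $\Pi Q_h$ maps $\ker A_h$ onto itself, and $\Pi PZ_H$ has full column rank by A3. Hence $E(\ker A_h)=P(\ker A_H)$, and some $z\in\ker A_h$ has $v=A_hEz\neq0$.

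At $x_*+tz$, the derivative of $M^{\rm ex}$ along $e_h=tEz$ is

$$t\,(\rho\|v\|-\lambda_*^Tv)+t^2z^TQ_hEz .$$

The coefficient of $t$ is positive, which proves (a).

For (b), choose $y$ with $A_hy=v$ and put $\delta=z+\eta y$. For small $\eta>0$,

$$c_1=(A_h\delta)^TA_hE\delta=\eta\|v\|_2^2+\eta^2v^TA_hEy>0 .$$

The function $F=f_h+a_h^T\mu$ is quadratic, and $\nabla F(x_*)=0$. The derivative of $M^{\rm al}$ at $x_*+t\delta$ along $e_h$ is therefore $t^2(\delta^T\nabla^2F\,E\delta+\rho c_1)$. This is positive for large $\rho$. □

At the points in (b), the mismatch term in [10, Theorem 6(b)] tends to zero with $t$. Thus that hypothesis cannot be met by a tolerance that is independent of the point, unless $P$ preserves feasible directions.

## 3 Local Update Operators

An *$m$-box* is the intersection of $G$ with a cube of $\mathbb Z^d$ having $m$ nodes on a side. A matrix $P$ with rows indexed by $G$ has *overlap at most $D$ at scale $m$* if, on each $m$-box, at most $D$ of its columns are not identically zero. For example, multilinear interpolation with coarsening ratio $m$ has overlap at most $3^d$. Throughout, $D$ and $m$ are positive integers and

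$$\Lambda=\log_2(2n/m).$$

**Theorem 2** *Let $2D\le m\le n$. Let $W\subset\ker A$ be a subspace whose restriction to each $m$-box has dimension at most $D$. Then*

$$\dim W\le C_d\,D\,(n/m)^{d-2}\Lambda,\qquad C_2=64,\quad C_3=8000 .$$

*In particular, this holds for $W=\operatorname{range}P\cap\ker A$ if $P$ has overlap at most $D$ at scale $m$.*

Covering the boundary with boxes and using the maximum principle gives only $O(D(n/m)^{d-1})$, which is no obstruction to a coarse model.

For a space $V$ of functions and a set $S$, write $\operatorname{rk}(V,S)=\dim V|_S$, and let $V^S$ be the subspace vanishing on $S$. Then

$$\operatorname{rk}(V,S\cup S')=\operatorname{rk}(V,S)+\operatorname{rk}(V^S,S'). \tag{3}$$

The proof enlarges a region geometrically and shows that each enlargement adds only $O(D)$ to the rank.

### 3.1 Three Lemmas

Write $\Delta w(i)=w(i+1)-w(i)$. The first lemma is a version of [2, Observation 2].

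**Lemma 1** *Let $w_{-1},w_0,\dots,w_\ell$ be functions on integer intervals $I_{-1},I_0,\dots,I_\ell$, with $w_{-1}=w_0=0$ and $I_1,\dots,I_\ell$ nonempty. Let $\alpha\ne0$. Suppose that*

$$\Delta w_k(i)=\alpha\,w_{k-1}(i)+\beta\,\Delta w_{k-2}(i-1) \tag{4}$$

*whenever $k\ge1$ and $i,i+1\in I_k$, all terms with nonzero coefficients being defined. Then $w_\ell$ is the restriction of a polynomial of degree less than $\ell$. If $w_\ell$ vanishes at $\ell$ points, then every $w_k$ is zero.*

**Proof.** Put $p_{-1}=p_0=0$. Let $p_k$ be the polynomial that satisfies (4) identically, with $p$ in place of $w$, and agrees with $w_k$ at one point of $I_k$. By induction, $p_k=w_k$ on $I_k$ and $\deg p_k<k$.

If $p_j$ is the first nonzero polynomial, it is constant, and (4) gives $\deg p_k=k-j$ for $k\ge j$. Then $p_\ell\ne0$, so it has fewer than $\ell$ zeros. □

The second lemma shows that the dimension of a polynomial space is at most twice its average local rank.

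**Lemma 2** *Let $U$ be a space of polynomials of degree less than $\ell$, and let $I$ consist of $2\ell$ consecutive integers. For $t\in I$ put $\nu_t=\operatorname{rk}(U,I\cap[t,t+m-1])$. If every $\nu_t\le m/2$, then*

$$\dim U\le\frac1\ell\sum_{t\in I}\nu_t .$$

**Proof.** Assume $U\neq\{0\}$ and put $N=\min\{\dim U,m\}\le\ell$. Choose monic $p_1,\dots,p_N\in U$ with degrees $d_1<\dots<d_N$. Form the Casorati determinant

$$K(t)=\det[p_i(t+j)]=\det[\Delta^jp_i(t)],\qquad 1\le i\le N,\quad 0\le j<N .$$

Its degree is at most $\sum_i d_i-\binom N2$. The coefficient of that power of $t$ is

$$\det[d_i(d_i-1)\cdots(d_i-j+1)]=\prod_{i<i'}(d_{i'}-d_i)\ne0 .$$

So $K$ is a nonzero polynomial of degree at most $N(\ell-N)$.

There are $2\ell-N+1$ integers $t$ with $\{t,\dots,t+N-1\}\subset I$. At each of them, the matrix $[p_i(t+j)]$ has rank at most $\nu_t$. After invertible constant row operations, at least $N-\nu_t$ of its rows vanish at $t$. Hence $K$ vanishes there to at least that order. Counting zeros gives

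$$N(2\ell-N+1)-\sum_{t\in I}\nu_t\le N(\ell-N).$$

Thus $N(\ell+1)\le\sum_t\nu_t\le\ell m$. It follows that $N<m$, so $N=\dim U$, and the bound holds. □

**Lemma 3** *Let $2\le m\le n$, let $L\le n$ be an integer, and let $\kappa\ge0$. Let $\varphi$ be nondecreasing on the integers $a\ge m$. Suppose that $\varphi(a+\ell)\le\varphi(a)+\kappa$ whenever*

$$a\ge m,\qquad 1\le\ell\le\min\{a/2,\,(L-a)/3\}. \tag{5}$$

*Then $\varphi(\max\{m,L-m\})\le\varphi(m)+7\kappa\Lambda$.*

**Proof.** Start at $a=m$. While $g=L-a>m$, increase $a$ by the largest admissible $\ell$. Since $a\ge2$ and $g\ge3$, such an $\ell$ exists and satisfies $\ell\ge\min\{a/3,g/5\}$. Each step therefore multiplies $a/g$ by at least $5/4$.

At the start of every step, $m/n\le a/g\le n/m$. So the number of steps is at most $1+2\log_2(n/m)/\log_2(5/4)\le7\Lambda$. □

### 3.2 Two Dimensions

**Proof of Theorem 2 for $d=2$.** Give the node $(i,j)$ the coordinates $\sigma=i+j-n-1$ and $\tau=i-j$. Then $G$ is described by $|\sigma|+|\tau|\le n-1$. Define

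$$\Omega(a,b)=\{(i,j)\in G:|\sigma|\le a,\ |\tau|\le b\},\qquad\varphi(a)=\operatorname{rk}(W,\Omega(a,a)).$$

Let $a,\ell$ satisfy (5) with $L=n-1$, and let $b\ge a$. For $-1\le k\le\ell$ put

$$R_k=\{(i,j)\in G:\sigma=a+k,\ |\tau|\le b\}.$$

This set consists of consecutive nodes on a diagonal, and there are at least $\min\{b,n-1-a-k\}\ge2\ell$ of them.

For $u\in W^{\Omega(a,b)}$, define $w_k(i)=(-1)^iu(i,j)$ on $R_k$. Then $w_{-1}=w_0=0$. Suppose that $k\ge1$ and $(i,j+1),(i+1,j)\in R_k$. Then $i,j\le n-1$ and $i+j\ge n+1$, so $(i,j)$ is interior. It lies in $R_{k-1}$, and its other two neighbors lie in $R_{k-2}$. The constraint at $(i,j)$ reads

$$\Delta w_k(i)=-4w_{k-1}(i)+\Delta w_{k-2}(i-1).$$

By Lemma 1, $w_\ell$ is a polynomial of degree less than $\ell$, and it determines $u$ on $R_1\cup\dots\cup R_\ell$. Any $m$ consecutive nodes of $R_\ell$ lie in an $m$-box. Lemma 2 therefore applies with $\nu_t\le D$, and gives

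$$\operatorname{rk}(W^{\Omega(a,b)},R_1\cup\dots\cup R_\ell)\le2D .$$

By the symmetries of the square, the same estimate holds for negative $\sigma$, and with $\sigma$ and $\tau$ exchanged. Pass from $\Omega(a,a)$ to $\Omega(a+\ell,a)$, and then to $\Omega(a+\ell,a+\ell)$. By (3), $\varphi(a+\ell)\le\varphi(a)+8D$.

The set $\Omega(m,m)$ lies in a square with $2m$ nodes on a side, so $\varphi(m)\le4D$. If $a\ge n-1-m$, the complement of $\Omega(a,a)$ lies in the four corner $m$-boxes. Lemma 3 now gives

$$\dim W\le4D+56D\Lambda+4D\le64D\Lambda .\qquad\square$$

### 3.3 Three Dimensions

**Proof of Theorem 2 for $d=3$.** Put $b=n/2-1$ and split $G$ into eight octants. In each octant use the coordinates

$$y_p=|i_p-(n+1)/2|-\tfrac12\in\{0,\dots,b\},\qquad p=1,2,3 .$$

Call $y_1+y_2+y_3$ the *height* of a node. Let $W_s$ consist of the functions in $W$ that vanish at all nodes of $G$ of height less than $s$. Let $T_s$ be the set of nodes of height $s$ in a given octant. Then

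$$\dim W=\sum_s\dim(W_s/W_{s+1})\le\sum_{\rm octants}\ \sum_{s=0}^{3b}\operatorname{rk}(W_s,T_s). \tag{6}$$

For any set $B$ we have $\operatorname{rk}(W_s,B\cap T_s)\le\operatorname{rk}(W_s,B)-\operatorname{rk}(W_{s+1},B)$. Hence

$$\sum_s\operatorname{rk}(W_s,B\cap T_s)\le\operatorname{rk}(W,B). \tag{7}$$

Let $\mathbf e_p$ be the unit vectors. If all three nodes $y+\mathbf e_p$ lie in $T_s$, then $y$ is interior. Moreover, $y$ and its other three neighbors have height less than $s$. Thus

$$u(y+\mathbf e_1)+u(y+\mathbf e_2)+u(y+\mathbf e_3)=0\qquad(u\in W_s). \tag{8}$$

Divide the heights into at most $3n/m$ groups of at most $m$ consecutive values. Fix an octant and a group $s_0\le s\le s_1$. Put $c=\lfloor s_0/3\rfloor$ and $L=c+2b-s_1\le n$, and define

$$T_s(a)=\{y\in T_s:\min_p y_p\ge c-a\},\qquad\varphi(a)=\sum_{s=s_0}^{s_1}\operatorname{rk}(W_s,T_s(a)).$$

I claim that (5) implies $\varphi(a+\ell)\le\varphi(a)+24D$. Since $\varphi$ is constant for $a\ge c$, we may assume $a+\ell\le c$. Lower the three coordinate bounds from $c-a$ to $c-a-\ell$ one at a time. By symmetry it suffices to treat $y_3$, with the other bounds $l_1,l_2\in\{c-a,c-a-\ell\}$. For $0\le k\le\ell$ put

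$$R_{s,k}=\{y\in T_s:y_1\ge l_1,\ y_2\ge l_2,\ y_3=c-a-k\}.$$

On this row, $y_1+y_2$ equals $S=s-c+a+k$. By (5),

$$2(c-a)+2\ell\le S\le2b-2\ell .$$

The row therefore contains the $2\ell$ nodes

$$y_1=\lfloor S/2\rfloor-\ell+t,\qquad y_2=\lceil S/2\rceil+\ell-t,\qquad 1\le t\le2\ell . \tag{9}$$

Let $u\in W_s$ vanish on the current region of $T_s$, which includes $R_{s,0}$. Define $w_k(y_1)=(-1)^{y_1}u(y)$ on $R_{s,k}$. If $k\ge1$ and $y+\mathbf e_1,y+\mathbf e_2\in R_{s,k}$, then $y+\mathbf e_3\in R_{s,k-1}$. So (8) becomes $\Delta w_k=w_{k-1}$.

Apply Lemma 1, and then Lemma 2 on the nodes (9) with $k=\ell$. By (3), the rank at height $s$ increases by at most $\ell^{-1}\sum_t\nu_{s,t}$. Here $\nu_{s,t}\le D$ is the rank of these functions $u$ on the nodes (9) numbered $t,\dots,\min\{t+m-1,2\ell\}$.

For fixed $t$, as $s$ runs through the group, all these nodes lie in one $2m\times2m\times1$ block. By (7), $\sum_s\nu_{s,t}\le4D$. Each of the three lowerings thus adds at most $8D$, which proves the claim.

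It remains to treat the first and last regions. Every node of $T_s(m)$ satisfies $c-m\le y_p\le c+3m+1$ for all $p$. These nodes lie in one cube of side $5m$, so (7) gives $\varphi(m)\le125D$.

Next let $a\ge L-m$ and $y\in T_s\setminus T_s(a)$. Some coordinate of $y$ is less than $s_1-2b+m$. That coordinate is at least $s-2b>s_1-2b-m$, and the other two exceed $b-2m$. Such nodes lie in three cubes of side $2m$, so by (7) they contribute at most $24D$.

By Lemma 3, each group in each octant contributes at most $149D+168D\Lambda\le317D\Lambda$ to (6). There are at most $24n/m$ such contributions. □

### 3.4 Sharpness

**Theorem 3** *Let $2D\le m\le n$. There is an operator $P$ with overlap at most $D$ at scale $m$ such that $\operatorname{range}P\cap\ker A$ has dimension at least*

*(a) $D(1+\lfloor\log_{10}(n/m)\rfloor)$ if $d=2$;*

*(b) $D\lfloor n/m\rfloor$ if $d=3$.*

**Proof.** (a) For $t\le n$, a function supported in $\{i+j\le t\}$ has $\binom t2$ free values. Only the constraints at interior nodes with $i+j\le t+1$ involve them, and there are at most $\binom{t-1}2$ of these. So the harmonic functions with this support form a space of dimension at least $t-1$.

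Use this for each $t_k=10^km\le n$. For $k=0$, choose $D\le m-1$ independent functions. For $k\ge1$, also require the functions to vanish on the perimeter of $\{1,\dots,2t_{k-1}\}^2$. This imposes fewer than $8t_{k-1}$ conditions, so again $D$ independent functions remain. By the maximum principle they vanish on that whole square.

No $m$-box meets the supports of functions belonging to two different values of $k$. Take all the chosen functions as the columns of $P$.

(b) I use translates of the function in [2, Remark 1.3]. Let $\zeta+\zeta^{-1}=6$. For $|t|<n$, put $u_t(i,j,k)=(-1)^i\zeta^k$ if $i-j=t$, and $u_t=0$ elsewhere. On the plane $i-j=t$ the constraint holds by the choice of $\zeta$. On the adjacent planes, the two nonzero neighbors cancel.

An $m$-box meets at most $2m-1$ consecutive planes. Take as columns the $u_t$ with $t$ in $D$ fixed residue classes modulo $2m-1$. Each class supplies at least $\lfloor n/m\rfloor$ of them. □

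## 4 Local Hierarchies

Now consider levels $0,1,\dots,k$, with constraint Jacobians $A_j$ and update operators $P_j$ from level $j$ to level $j-1$.

- **Assumption B1**: Level $0$ is problem (1), and each pair of consecutive levels satisfies A1–A3.
- **Assumption B2**: Each variable on level $j$ is attached to a point of $2^j\mathbb Z^d$, with at most $q_j$ variables per point. On level $0$, each variable is attached to its own node. For some integer $r\ge1$, nonzero entries of $P_j$ only link variables whose points are within $\ell_\infty$ distance $r2^{j-1}$.
- **Assumption B3**: $\dim\ker A_k\ge(n/2^k)^{d-1}$.

Multilinear interpolation has $q_j=r=1$. Assumption B2 also allows higher-order and operator-dependent interpolation, extra coarse variables, and operators that mix states with controls. The coarse objectives and constraints need not be sparse. Assumption B3 asks level $k$ to keep a fixed fraction of the controls that a rediscretization would have.

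**Theorem 4** *Suppose that B1–B3 hold. Put $m=2^k$ and $D=q_k(2r+1)^d$. If*

$$2D\le m\le n\qquad\text{and}\qquad n/m>C_dD\log_2(2n/m),$$

*then conclusions (a) and (b) of Theorem 1 hold for some pair of consecutive levels. They hold for every shift of that pair's objectives by linear terms and constraints by constants.*

**Proof.** A column of $P=P_1\cdots P_k$ is supported within distance $r(m-1)$ of the point of its variable. If it meets a given $m$-box, each coordinate of that point lies in a fixed interval of length less than $(2r+1)m$. So $P$ has overlap at most $D$ at scale $m$.

Suppose that $P_j(\ker A_j)\subset\ker A_{j-1}$ for all $j$. These maps are injective by A3, so

$$\dim(\operatorname{range}P\cap\ker A)\ge\dim\ker A_k\ge(n/m)^{d-1}.$$

This contradicts Theorem 2. Hence Theorem 1 applies to some pair, and its hypotheses are unaffected by shifts. □

If $q_j\le q$ for all $j$, the theorem applies with $k=\lceil\log_2(2q(2r+1)^d)\rceil$ and all large $n$. The failure therefore occurs within a bounded number of levels of the finest grid. Avoiding it for fixed $k$ and large $n$ requires

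$$q_k>\frac{2^k}{2(2r+1)^d}. \tag{10}$$

### 4.1 Nested Dissection

In the plane, the growth in (10) is also sufficient for the $\ell_1$ merit function. The construction is the classical one of [5].

**Theorem 5** *Let $d=2$, let $n$ be a power of two, and let $2^k\le n$. There is a hierarchy satisfying B1–B3 with $r=1$ and $q_j\le4\cdot2^j$ that has the following property. For each pair of consecutive levels, each bounded set of points $\bar x$, and all sufficiently large $\rho$, every nonzero correction is a descent direction for the $\ell_1$ merit function.*

**Proof.** Partition $G$ into squares of side $2^j$, and let $\Gamma_j$ be the union of their perimeters. The variables on level $j$ are the values on $\Gamma_j$, each attached to the upper right node of its square.

Let $X_j$ extend these values harmonically into the squares, and let $P_j$ be $X_j$ followed by restriction to $\Gamma_{j-1}$. Use the objective $f\circ X_j$. Let $A_j$ consist of the rows of $AX_j$ at nodes of $\Gamma_j$.

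Then $P_j$ maps $\ker A_j$ bijectively onto $\ker A_{j-1}$. These null spaces have dimension $4n-4$, so each $A_j$ has full row rank. With $I_h^H=P_j^T$, Assumptions B1–B3 follow. Moreover $A_{j-1}P_j=JA_j$, where $J$ is extension by zero. Take $J_h^H=J^T$.

Write $a=a_h(\bar x)$. By (2), $a_h(\bar x+\alpha e_h)=(I-\alpha JJ^T)a$, so the penalty term has derivative $-\rho\|J^Ta\|_1$.

Split $e_H=e'+e''$, where $e'$ solves (2) with zero right-hand side in the constraint. Then $e''$ is linear in $J^Ta$. Since $P_je'\in\ker A_h$, optimality of $e'$ gives $\nabla f_h(\bar x)^TP_je'=-e'^TQ_He'$. On a bounded set, the derivative of the merit function is therefore at most

$$-e'^TQ_He'-(\rho-C)\|J^Ta\|_1$$

for a constant $C$. For $\rho>C$ this is negative unless $e_H=0$. □

## 5 Iteration Counts

Theorem 4 concerns single corrections. I now bound the progress of entire runs. Let $d=2$. The boundary nodes form a cycle of length $N=4n-4$, with graph Laplacian $L_\partial$. Write $x_\partial$ for the boundary values of $x$. For any target $\hat x$, take

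$$f(x)=\frac1{2n^2}\|x-\hat x\|_2^2+\frac1{2n}\|x_\partial\|_2^2+\frac n2\,x_\partial^TL_\partial x_\partial . \tag{11}$$

This is $L^2$ tracking with an $H^1$ control cost. Let $Q=\nabla^2f$, and let $Z$ map boundary values to their harmonic extension. The reduced Hessian $B=Z^TQZ$ has eigenvalues $\theta_1\le\dots\le\theta_N$.

Fix an update operator $P$ and an exact merit function $M^{\rm ex}$. A *run* is any sequence of the following steps in which $M^{\rm ex}$ never increases.

- *Smoothing:* Replace $x_\partial$ by $x_\partial-\omega Z^T\nabla f(x)$, where $0\le\omega\le2/\theta_N$. Change the interior values in any way.
- *Coarse step:* Add any vector in the range of $P$.

This covers every coarse model, coarse solver, and monotone line search.

**Theorem 6** *Let $2D\le m\le n$, and let $P$ have overlap at most $D$ at scale $m$. There is $\xi\in\ker A$ with $\|\xi\|_Q=1$ such that the following holds for every exact $M^{\rm ex}$ and all sufficiently small $\epsilon>0$. Every run from $x_*+\epsilon\xi$ needs at least*

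$$\Big\lfloor\Big(\frac{n}{200\,D\Lambda}\Big)^2\Big\rfloor$$

*smoothing steps to reach $\|x-x_*\|_Q\le\epsilon/2$.*

**Proof.** I first estimate the eigenvalues. The matrix $Z$ is nonnegative with unit row sums. Let $v$ solve $Av=\mathbf 1$ with $v_\partial=0$. By symmetry of the Green's function, the column sum of $Z$ at a boundary node is one plus the value of $v$ at its interior neighbor, if it has one.

The maximum principle gives $v(i,j)\le(i-1)(n-i)/2$, and likewise in $j$. The column sums are thus at most $n$, so $Z^TZ\preceq nI$ and

$$n^{-1}I+nL_\partial\preceq B\preceq2n^{-1}I+nL_\partial .$$

The $j$th smallest eigenvalue of $L_\partial$ is $4\sin^2(\pi\lfloor j/2\rfloor/N)$, and $N\ge3n$. Hence

$$1/n\le\theta_j\le4j^2/n,\qquad4n\le\theta_N\le5n. \tag{12}$$

Let $W=\operatorname{range}P\cap\ker A$ and $w=\dim W$. Theorem 2 gives $w+1\le65D\Lambda$. If $w=N$, the claimed bound is zero. Otherwise it suffices to show that $k<n^2/(8(w+1)^2)$ smoothing steps are too few.

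Choose $\zeta$ in the span of the first $w+1$ eigenvectors of $B$, with $\zeta^TB\zeta=1$ and $\zeta^TBu_\partial=0$ for all $u\in W$. Put $\xi=Z\zeta$ and $\phi(x)=\zeta^TBx_\partial$. The functional $\phi$ vanishes on $W$, and it agrees with $\xi^TQx$ on $\ker A$. So there is a constant $K>0$ with

$$|\phi(x)|\le K\|Ax\|\quad(x\in\operatorname{range}P),\qquad|\phi(x)-\xi^TQx|\le K\|Ax\|\quad(x\in\mathbb R^G).$$

Put $\gamma=\rho-\|\lambda_*\|_*>0$. For every $x$,

$$M^{\rm ex}(x)-M^{\rm ex}(x_*)\ge\tfrac12\|x-x_*\|_Q^2+\gamma\|Ax\| .$$

The left side starts at $\epsilon^2/2$. Throughout the run, therefore, $\|x-x_*\|_Q\le\epsilon$ and $\|Ax\|\le\epsilon^2/(2\gamma)$.

Initially $\phi(x-x_*)=\epsilon$. Any block of consecutive coarse steps changes $\phi$ by at most $K\epsilon^2/\gamma$. Since $Z^T\nabla f(x_*)=0$, a smoothing step changes it by at most

$$\omega\,|(ZB\zeta)^TQ(x-x_*)|\le\omega\,(\zeta^TB^3\zeta)^{1/2}\epsilon\le\omega\,\theta_{w+1}\epsilon\le\frac{2(w+1)^2}{n^2}\,\epsilon .$$

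After $k$ smoothing steps and at most $k+1$ blocks of coarse steps,

$$\|x-x_*\|_Q\ge\xi^TQ(x-x_*)\ge\tfrac34\epsilon-(k+2)K\epsilon^2/\gamma .$$

This exceeds $\epsilon/2$ if $\epsilon<\gamma/(4K(n^2+2))$. □

By (12), smoothing alone halves the error from any feasible point in $O(n^2)$ steps, using $\omega=1/\theta_N$ and harmonic interior values. The bound is therefore tight up to the factor $O(D^2\Lambda^2)$.

Locality is the cause of the slow progress. To see this, let $\mathcal I$ be piecewise linear interpolation on the boundary, with knots at most $m$ apart. Use the nonlocal coarse space $\operatorname{range}(Z\mathcal I)$, in the spirit of the reduced formulation of [7]. The boundary error $e$ satisfies $\|e-\mathcal Ie\|_2^2\le m^2e^TL_\partial e$. After exact minimization over the coarse space,

$$e^TBe=(Be)^T(e-\mathcal Ie)\le m\,\|Be\|_2\,(e^TBe/n)^{1/2}.$$

The next smoothing step reduces $e^TBe$ by at least $\|Be\|_2^2/\theta_N\ge e^TBe/(5m^2)$. So $O(m^2)$ steps suffice, for every $n$.

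## 6 Summary

For boundary control of the discrete Laplace equation, the compatibility hypothesis of [10] cannot be removed by the design of local operators. Under B1–B3, on large grids, unconditional descent requires either the update stencils or the number of variables per node to grow exponentially with the level. In the plane, with bounded stencils and the $\ell_1$ merit function, nested dissection gives the exact order of growth.

Two gaps remain in three dimensions. Theorems 2 and 3 differ by a logarithm. Also, (10) requires order $2^k$ variables per node, whereas nested dissection uses order $4^k$.

Theorem 6 is local, since the admissible $\epsilon$ depends on $n$, $P$, and the merit function. It is proved only for the stated class of smoothers. None of the results excludes methods that restore feasibility before testing the merit function, use a nonmonotone test, or keep the augmented Lagrangian parameter moderate.
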